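\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fa}{\hat f_{\mathrm{agg}}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}[1]{\bigskip\noindent\textit{Proof of #1}\par\smallskip}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large \bf Exact risk and critical dimension for the level-set aggregation of density estimators
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\cite{cfgk} combine density estimators in a non-linear way, by counting sample points in a neighborhood of the estimated level sets. They show that the remainder in their risk bound vanishes in an iterated limit, and leave open whether it is negligible with respect to the risk of the best estimator. We prove that it is, under conditions on the estimators and for any bounded density. For compactly supported kernels, bandwidths of the optimal order and subsamples of comparable size, the remainder can be made negligible for every smooth density if and only if the dimension is at least three. We also obtain the exact asymptotic risk and the limit distribution, which are those of a Pitman estimator. In dimension three or more, the aggregate of Epanechnikov estimators is asymptotically strictly better than their best linear combination, even when the weights are chosen with knowledge of the density.
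\end{abstract}

\section{Introduction}

When several estimators of a multivariate density $f$ are available, one would like to combine them into a rule that is at least as accurate as the best one. \cite{cfgk} proposed a non-linear rule $\fa$, modelled on those of \cite{biau} for regression and \cite{ch16} for classification. Estimators $F=(f_1,\dots,f_M)$ are fitted on $k$ observations. Then $f(x)$ is estimated by the proportion of $l$ further observations, per unit volume, that fall where every $f_m$ is within $\epsilon$ of $f_m(x)$. Their bound for the risk of this rule is
\begin{equation}\label{two}
\min_{m}\E|f_m(X)-f(X)|^2+\E|\fa(X)-T(F(X))|^2,
\end{equation}
where $T(F(X))=\E(f(X)|F(X))$. Their main result (Theorem 1 there) says that the second term, the remainder, vanishes when first $l\to\infty$ and then $\epsilon\to0$. It requires all the estimators to be consistent and equicontinuous, $f(X)$ to have no atoms, and some regularity of the level sets. Since the first term also vanishes, this does not compare $\fa$ with the $f_m$. In their Final Remark 4, the authors conjecture from simulations that the remainder is negligible with respect to the first term. We obtain two main results.

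\begin{itemize}
\item[1)] Let $\sigma^2$ be the order of the risk of the best estimator. We give general conditions under which the remainder is $o(\sigma^2)$, with $k$, $l$ and $\epsilon$ varying together. We also construct a smooth density for which no choice of $\epsilon$ achieves this unless $l\sigma^3\to\infty$. For kernel estimators in $\R^d$ with $l$ of the order of $k$, the conjecture is therefore true when $d\ge3$ and false when $d\le2$, whatever $M$ is.
\item[2)] We compute the limit of the normalized risk. On each level set of $f$, the aggregate learns the joint law of the errors of $f_1,\dots,f_M$ and acts as the best equivariant estimator of \cite{pitman} for that law. For kernel estimators and $d\ge 3$, it is asymptotically strictly better than each of them. Except in one degenerate case, it is also strictly better than their best linear combination.
\end{itemize}

With respect to 1), the closest results that we know concern regression. \cite{biau} bound the remainder by $O(l^{-2/(M+2)})$, assuming that $T$ is Lipschitz; see \cite{has} for smooth weights. That bound is negligible with respect to the kernel rate $l^{-4/(d+4)}$ only if $d>2M$. We assume nothing on $T$, and our threshold does not depend on $M$. With respect to 2), the idea that a Bayes rule can be learned by regressing held-out data on other noisy measurements is known in empirical Bayes theory, for independent units; see \cite{aurora}.

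Linear, convex and model selection aggregation of densities are studied by \cite{rt} and \cite{bellec}, among others. The strongest benchmark in that work is the best linear combination, which is the one surpassed in 2).

Section \ref{notat} fixes the notation. Section \ref{comb} deals with general estimators: Subsection \ref{cons} gives a finite-sample bound, Subsection \ref{opti} the negligibility of the remainder and its converse, and Subsection \ref{limit} the limit theorem. Kernel estimators are treated in Section \ref{kern}. All proofs are in the Appendix.

\section{Notation}\label{notat}

We write $\mu$ for Lebesgue measure on $\R^d$, $\|\cdot\|$ for the Euclidean norm and $\mathcal B(x,r)$ for its open balls. In $\R^M$, $|\cdot|_\infty$ is the maximum norm and $\one=(1,\dots,1)$. An $\epsilon$-cell is a cube $\epsilon(z+[0,1)^M)$ with $z\in\mathbb Z^M$. The total variation distance $\tv$ takes values in $[0,1]$.

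The density $f$ is bounded by $H$, $P$ is its distribution, and $X\sim P$ is independent of the data. For a function $g$ that may depend on the data,
$$\|g\|_p=\big(\E|g(X)|^p\big)^{1/p},\qquad \|g\|_{p,\mu}=\Big(\E\int|g|^pd\mu\Big)^{1/p},$$
so that $\|g\|_p\le H^{1/p}\|g\|_{p,\mu}$. In asymptotic statements $f$ and $M$ are fixed, while $k,l,\epsilon,\sigma$ are deterministic sequences indexed by $n\to\infty$.

\section{The combined estimator}\label{comb}

Let $X_1,\dots,X_n$ be iid with density $f$, $\mathcal D_k=\{X_1,\dots,X_k\}$ and $l=n-k$. Let $F(x)=(f_1(x),\dots,f_M(x))$ be a measurable function of $x$ and $\mathcal D_k$. The estimator of \cite{cfgk} is
$$\fa(x)=\frac{\sum_{j=1}^l\ind_{B(\epsilon,x)}(X_{k+j})}{l\,\mu(B(\epsilon,x))},\qquad B(\epsilon,x)=\{y:|F(y)-F(x)|_\infty<\epsilon\}.$$
For $\lambda\in\{\mu,P\}$, let $A_\lambda g(x)=\lambda(B(\epsilon,x))^{-1}\int_{B(\epsilon,x)}g\,d\lambda$. Both ratios are set to $0$ when the denominator is $0$ or $\infty$. With $T(v)=\E(f(X)|F(X)=v)$, the risk and the remainder are
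$$\mathcal R=\|\fa-f\|_2^2,\qquad \rho=\|\fa-T(F)\|_2^2 .$$
Given $X$ and $\mathcal D_k$, the numerator of $\fa(X)$ is binomial. Hence
\begin{equation}\label{bv}
\mathcal R=V+\|A_\mu f-f\|_2^2,\qquad \rho=V+\|A_\mu f-T(F)\|_2^2,
\end{equation}
where
\begin{equation}\label{V}
V=\E\Big[(A_\mu f(X))^2\,\frac{1-P(B(\epsilon,X))}{l\,P(B(\epsilon,X))}\Big].
\end{equation}
An $\epsilon$-cell $C$ is called occupied if $P(F^{-1}(C))>0$. We denote by $N_\epsilon$ the expected number of occupied cells.

\subsection{Consistency}\label{cons}

Parts (a) and (c) of the next lemma adapt the covering arguments of distribution-free regression; see \cite{dw} and \cite{gkkw}.

\begin{lem}\label{cover}
Let $1\le p<\infty$, and let $\phi:\R^M\to\R$ be $L$-Lipschitz for $|\cdot|_\infty$. Then
\begin{itemize}
\item[(a)] $\int|A_\lambda g|^pd\lambda\le2^M\int|g|^pd\lambda$ for $\lambda\in\{\mu,P\}$ and $g\in L^p(\lambda)$;
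\item[(b)] $\|A_\mu f-f\|_p\le L\epsilon+(1+2^{M/p})H^{1/p}\|\phi(F)-f\|_{p,\mu}$;
\item[(c)] $V\le H^2N_\epsilon/l$.
\end{itemize}
\end{lem}

\begin{prop}\label{finite}
For all $k,l,\epsilon$, all estimators and every $L$-Lipschitz $\phi$,
$$\max(\mathcal R,\rho)\le\Big(L\epsilon+(2+2^{M/2})\sqrt H\,\|\phi(F)-f\|_{2,\mu}\Big)^2+\frac{H^2N_\epsilon}{l}.$$
\end{prop}

If $|f_m|\le H'$ for all $m$, then $N_\epsilon\le(2H'/\epsilon+2)^M$ and $\|f_m-f\|_{2,\mu}^2\le(H+H')\|f_m-f\|_{1,\mu}$. Taking for $\phi$ a coordinate gives the following.

\begin{cor}\label{consist}
Suppose that the estimators are uniformly bounded and that $\min_m\|f_m-f\|_{1,\mu}\to0$. If $\epsilon\to0$ and $l\epsilon^M\to\infty$, then $\mathcal R\to0$ and $\rho\to0$. If $\epsilon$ is fixed and $l\to\infty$, then $\limsup\max(\mathcal R,\rho)\le\epsilon^2$.
\end{cor}

\begin{rem}
For estimators that are probability densities, this contains Theorem 1 of \cite{cfgk}. Indeed, uniformly equicontinuous densities are uniformly bounded, and almost everywhere convergence gives $L^1$ convergence by Scheff\'e's lemma. Here one consistent estimator is enough, and nothing is required of the level sets.
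\end{rem}

\subsection{Optimality}\label{opti}

With $\phi$ a coordinate, Proposition \ref{finite} can only show that $\rho$ has at most the order of the risk of an estimator. To show that it has a smaller order, we use the randomness of the estimators.

\subsubsection{Assumptions}

\begin{itemize}
\item[A1] $\sigma\to0$, $\epsilon=o(\sigma)$, and one estimator, say $f_1$, satisfies $\|f_1-f\|_{4,\mu}=O(\sigma)$.
\item[A2] $\omega(\epsilon)\to0$, where $\omega(t)=\sup_{|u|_\infty\le t}\tv\big((X,F(X)),(X,F(X)+u)\big)$.
\item[A3] There is a sequence $\tau$, with $\tau N_\epsilon\to0$, such that
$$\Var\int\xi(y,F(y))P(dy)\le\tau\,\E\,\xi(X,F(X))^2$$
for every deterministic measurable $\xi$ for which the right-hand side is finite.
\end{itemize}

Assumption A2 says that $\epsilon$ is small compared with the random fluctuations of the estimators. Assumption A3 says that their values at distant points are nearly independent; for kernels of bandwidth $h$, $\tau$ has order $h^d$.

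\begin{theo}\label{main}
Under A1--A3, $\rho=V+o(\sigma^2)$. If moreover $N_\epsilon=o(l\sigma^2)$, then $\rho=o(\sigma^2)$ and
$$\mathcal R=\min_\phi\|\phi(F)-f\|_2^2+o(\sigma^2)\le\min_m\|f_m-f\|_2^2+o(\sigma^2),$$
where the first minimum is over all measurable $\phi:\R^M\to\R$.
\end{theo}

The next theorem shows that the second subsample must be large compared with $\sigma^{-3}$, whatever the estimators and the radius.

\begin{theo}\label{converse}
For every $d\ge1$ there is a compactly supported $C^2$ density $f$ with the following property. If $\sigma\to0$, $\max_m\|f_m-f\|_{2,\mu}=O(\sigma)$ and $l\sigma^3=O(1)$, then $\liminf\rho/\sigma^2>0$ for every sequence $\epsilon>0$.
\end{theo}

\subsection{A limit theorem}\label{limit}

In the central limit theorem of \cite{cfgk}, $k\to\infty$ is taken first, so that the level sets are in effect known. We keep the error due to their estimation, and describe the law at the random point $X$. Let $Z_n=(F(X)-f(X)\one)/\sigma$.

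\begin{itemize}
\item[A4] $(X,Z_n)$ converges in total variation to a pair $(X,Z)$, where $Z=(Z^1,\dots,Z^M)$ has a conditional density given $X$.
\end{itemize}

Put $D=(Z^2-Z^1,\dots,Z^M-Z^1)$, which is void if $M=1$, and
$$Z^*=Z^1-\E(Z^1|f(X),D),\qquad R^*=\E(Z^*)^2 .$$
Thus $Z^*$ is the error of Pitman's estimator of $\theta$ from the observation $\theta\one+Z$, when $Z$ follows its conditional law given the level $f(X)$.

\begin{theo}\label{pit}
Assume A1, A3, A4 and $N_\epsilon=o(l\sigma^2)$. Then A2 holds, and $\limsup\mathcal R/\sigma^2\le R^*$. If $f(X)$ has a density, then
$$\frac{\fa(X)-f(X)}{\sigma}\stackrel{d}{\longrightarrow}Z^*\qquad\text{and}\qquad\frac{\mathcal R}{\sigma^2}\to R^*.$$
\end{theo}

\section{Kernel estimators}\label{kern}

Let $\mathcal F$ be the class of bounded $C^2$ densities whose second partial derivatives are bounded and integrable. Let $K$ be a Lipschitz, spherically symmetric, compactly supported probability density, for instance the Epanechnikov kernel $K(u)\propto(1-\|u\|^2)_+$. As in the simulations of \cite{cfgk}, the bandwidths are multiples of a common value $h$. Fix $0<c_1<\dots<c_M$ and set
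$$K_m(u)=c_m^{-d}K(u/c_m),\qquad f_m(x)=\frac1{kh^d}\sum_{i=1}^kK_m\Big(\frac{x-X_i}h\Big).$$
Define a vector $\mathbf b$ and a matrix $\Gamma$ by $b_m=\frac1{2d}\int\|u\|^2K_m(u)du$ and $\Gamma_{ij}=\int K_iK_j$. The supports of the $K_m$ have different radii, so these functions are linearly independent and $\Gamma$ is positive definite.

\begin{lem}\label{kernlem}
Let $f\in\mathcal F$, $k\to\infty$, $h=k^{-\alpha}$ with $0<\alpha\le1/(d+4)$, and $s=(kh^d)^{-1/2}$.
\begin{itemize}
\item[(a)] For $p=2,4$, $\|f_m-\E f_m\|_{p,\mu}=O(s)$ and $\|\E f_m-f\|_{p,\mu}=O(h^2)$.
\item[(b)] If $\epsilon\le h^2$, then $N_\epsilon=O\big(\epsilon^{-M}(h^2+s\sqrt{\log k})^{M-1}\big)$.
\item[(c)] The variance inequality in A3 holds with $\tau=O(h^d)$.
\item[(d)] If $\alpha=1/(d+4)$ and $\sigma=h^2=s$, then A4 holds, and the law of $Z$ given $X=x$ is $\mathcal N(\Delta f(x)\mathbf b,f(x)\Gamma)$.
\end{itemize}
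\end{lem}

We compare $\fa$ with the linear oracle
$$\mathcal L=\E\inf_{w\in\R^M}\int(w\cdot F-f)^2dP .$$
Its weights may depend on $f$ and on the data, so $\mathcal L$ is a lower bound for the risk of every linear aggregation method.

\begin{theo}\label{kernth}
Let $k\to\infty$, $h=k^{-1/(d+4)}$ and $\sigma=h^2$. Let $d\ge3$ and $f\in\mathcal F$, and suppose that
\begin{equation}\label{window}
\frac\epsilon\sigma\to0,\qquad \frac{\min(k,l)\,\sigma^3}{(\log k)^{(M-1)/2}}\Big(\frac\epsilon\sigma\Big)^M\to\infty .
\end{equation}
Then the conclusions of Theorems \ref{main} and \ref{pit} hold, and
\begin{itemize}
\item[(i)] $\rho/\min_m\|f_m-f\|_2^2\to0$;
\item[(ii)] $\limsup\mathcal R/\min_m\|f_m-f\|_2^2<1$;
\item[(iii)] $\limsup\mathcal R/\mathcal L\le1$, with strict inequality if $\mathbf b^\top\Gamma^{-1}\one\ne0$. This last condition holds when $M=1$, and for the Epanechnikov kernel with any $M$ and $c_1,\dots,c_M$.
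\end{itemize}
If instead $d\le2$ and $l=O(k)$, there is $f\in\mathcal F$ for which (i) fails for every sequence $\epsilon$.
\end{theo}

\begin{rem}
\begin{itemize}
\item[1)] Since $k\sigma^3=k^{(d-2)/(d+4)}$, condition \eqref{window} holds for all $d\ge3$ and all $M$ with $\epsilon=\sigma/\log n$ and $l=\lceil n/\log n\rceil$. Then $k/n\to1$, so (ii) and (iii) remain true when the estimators in the denominators are built from the whole sample.
\item[2)] For $d\ge3$, some $\epsilon$ satisfies \eqref{window} as soon as $l\sigma^3/(\log k)^{(M-1)/2}\to\infty$. By Theorem \ref{converse}, this requirement on $l$ is sharp up to the logarithm, and exactly sharp for $M=1$.
\item[3)] For $M=1$, $R^*=\Gamma\int f^2+b_1^2\,\E\Var(\Delta f(X)|f(X))$, whereas the limit for $f_1$ is $\Gamma\int f^2+b_1^2\,\E(\Delta f(X))^2$. The aggregate removes the average bias on each level set. If $f$ is spherical and strictly decreasing, it removes the whole leading bias.
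\end{itemize}
\end{rem}

With more smoothness the rate itself improves, because the aggregate mimics the bias correction of \cite{ss} without being given its weights.

\begin{cor}\label{fast}
Let $d\ge3$, $M=2$ and $l=k$. Let $f\in\mathcal F$ be $C^4$, with square integrable fourth derivatives. Take $h=k^{-\alpha}$ with $\alpha=\max\{\frac1{d+8},\frac1{2d+2}\}$, and $\epsilon^2=h/\sqrt k$. Then $\max(\mathcal R,\rho)=O(k^{-\gamma})$, where
$$\gamma=\min\Big\{\frac8{d+8},\frac{d+2}{2d+2}\Big\}>\frac4{d+4}.$$
\end{cor}

\section{Final Remarks}
\begin{itemize}
\item[1)] All the results concern the original estimator of \cite{cfgk}. For $d\ge3$ they confirm, asymptotically, what was observed in the simulations there: the remainder is negligible, and the aggregate improves on each kernel estimator.
\item[2)] The exact risk in Theorem \ref{pit} is the same throughout the polynomially wide range \eqref{window}, so to first order $\epsilon$ needs no fine tuning.
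\item[3)] We use $T$ as it is defined in \cite{cfgk}, without conditioning on $\mathcal D_k$, and we never use the bound \eqref{two}. One could also condition on $\mathcal D_k$. This does not affect any statement about $\mathcal R$, and Proposition \ref{finite}, Theorem \ref{converse} and both corollaries keep their proofs. The assertions on $\rho$ in Theorem \ref{main} and Theorem \ref{kernth}(i) are not claimed for that variant, in which $\rho$ is the whole risk whenever $F$ is one-to-one.
\item[4)] The negative result for $d\le2$ uses one particular density, and does not exclude negligibility for others. Data-driven $h$ and $\epsilon$, and kernels with unbounded support, are not covered by Section \ref{kern}.
\end{itemize}

\section{Appendix}

\pf{Lemma \ref{cover}}

(a) The relation $y\in B(\epsilon,x)$ is symmetric. By Jensen's inequality and Fubini's theorem,
$$\int|A_\lambda g|^pd\lambda\le\int|g(y)|^p\int_{B(\epsilon,y)}\frac{\lambda(dx)}{\lambda(B(\epsilon,x))}\,\lambda(dy).$$
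Split $F(y)+(-\epsilon,\epsilon)^M$ into its $2^M$ orthants $O$. If $F(x)\in O$, then $F^{-1}(O)\subset B(\epsilon,x)$. So each orthant contributes at most $1$ to the inner integral.

(b) Let $g=\phi(F)$. We may assume that $g\in L^p(\mu)$ a.s. On $B(\epsilon,x)$ we have $|g-g(x)|\le L\epsilon$. Hence $|A_\mu g(x)-g(x)|\le L\epsilon$ if $0<\mu(B(\epsilon,x))<\infty$. The same bound holds if $\mu(B(\epsilon,x))=\infty$, because then $g\in L^p(\mu)$ forces $|g(x)|\le L\epsilon$. The set $B(\epsilon,x)$ contains the preimage of the $\epsilon$-cell of $F(x)$, so it has positive probability, and positive measure, for $P$-almost all $x$. Now apply (a) in
$$A_\mu f-f=A_\mu(f-g)+(A_\mu g-g)+(g-f).$$

(c) By the same inclusion, $\int_{F^{-1}(C)}P(dx)/P(B(\epsilon,x))\le1$ for each occupied cell $C$. Sum over $C$ and use $A_\mu f\le H$ in \eqref{V}. \hfill$\square$

\pf{Proposition \ref{finite}}

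By the definition of $T$, $\|T(F)-f\|_2\le\sqrt H\|\phi(F)-f\|_{2,\mu}$. Combine this with \eqref{bv} and Lemma \ref{cover}(b),(c). \hfill$\square$

\pf{Theorem \ref{main}}

Lemma \ref{cover}(b) gives $\|A_\mu f-f\|_4=O(\sigma)$, and the conditional Jensen inequality gives $\|T(F)-f_1\|_4\le\|f-f_1\|_4=O(\sigma)$. Thus $\|A_\mu f-T(F)\|_4=O(\sigma)$. By \eqref{bv} and uniform integrability, the first assertion will follow from
\begin{equation}\label{goal}
A_\mu f(X)-T(F(X))=o_{\mathbb P}(\sigma).
\end{equation}
The others then follow from Lemma \ref{cover}(c) and $\big|\sqrt{\mathcal R}-\|T(F)-f\|_2\big|\le\sqrt\rho$. Put $r=f-T(F)$, so that $\|r\|_2=O(\sigma)$, and write
$$A_\mu f-T(F)=(A_\mu f-A_Pf)+A_Pr+\big(A_P[T(F)]-T(F)\big).$$
We treat the three terms in turn.

\medskip\noindent\emph{First term.} Since $A_\mu f(X)\to f(X)>0$ in probability, we may work on the event $A_\mu f(X)>0$. There $A_Pf=A_\mu(f^2)/A_\mu f$. The variance of $f$ over $B(\epsilon,X)$ is at most its mean square deviation from $f_1(X)$. So, at the point $X$,
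$$0\le A_Pf-A_\mu f=\frac{A_\mu(f^2)-(A_\mu f)^2}{A_\mu f}\le\frac{2\epsilon^2+2A_\mu[(f-f_1)^2]}{A_\mu f}.$$
By Lemma \ref{cover}(a) and A1, $\|A_\mu[(f-f_1)^2]\|_2=O(\sigma^2)$. The first term is therefore $O_{\mathbb P}(\sigma^2)$.

\medskip\noindent\emph{Second term.} For a Borel set $I\subset\R^M$ let
$$W(I)=\int_{F^{-1}(I)}r\,dP,\qquad W^+(I)=\int_{F^{-1}(I)}|r|\,dP,$$
and let $\nu_1(I)=\E W^+(I)$ and $\nu_2(I)=\E\int_{F^{-1}(I)}r^2dP$. By the definition of $T$, $\E W(I)=0$. By A3, both $W(I)$ and $W^+(I)$ have variance at most $\tau\nu_2(I)$. With $Q_v=v+(-\epsilon,\epsilon)^M$, the argument of Lemma \ref{cover}(c) gives
\begin{equation}\label{sumsup}
\int|A_Pr|\,dP\le\sum_{C\text{ occupied}}\ \sup_{v\in C}|W(Q_v)|.
\end{equation}
For $v\in C$, the cube $Q_v$ lies in the union $C^+$ of $C$ and its $3^M-1$ neighbors.

Fix an integer $J$. On each axis, take the $J-1$ quantiles of the marginal of $\nu_1$ restricted to $C^+$. They divide the axis into fewer than $2J$ pieces, each of which is a point or an open interval of marginal mass at most $\nu_1(C^+)/J$. The products of these pieces induce a deterministic partition $\mathcal P_C$ of $C^+$ into at most $(2J)^M$ boxes.

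If a box meets both $Q_v$ and its complement, then for some $i$ its $i$-th piece is an open interval containing $v_i-\epsilon$ or $v_i+\epsilon$. Such boxes have total $\nu_1$-mass at most $2M\nu_1(C^+)/J$. Using $|W(I\cap Q_v)|\le W^+(I)$ for them, we get
$$\sup_{v\in C}|W(Q_v)|\le\frac{2M}J\nu_1(C^+)+\sum_{I\in\mathcal P_C}\big(|W(I)|+|W^+(I)-\nu_1(I)|\big).$$
Insert this in \eqref{sumsup} and take expectations. The expected number of pairs $(C,I)$ with $C$ occupied is at most $(2J)^MN_\epsilon$, and the sum of $\nu_2(I)$ over all pairs is $3^M\|r\|_2^2$. The Cauchy--Schwarz inequality, applied jointly to the sum and the expectation, yields
$$\|A_Pr\|_1\le\Big(\frac{2M3^M}J+2\sqrt{(6J)^M\tau N_\epsilon}\Big)\|r\|_2 .$$
Letting $n\to\infty$ and then $J\to\infty$ shows that $\|A_Pr\|_1=o(\sigma)$.

\medskip\noindent\emph{Third term.} Choose integers $j\to\infty$ so slowly that $\kappa=j\epsilon\le\sigma$ and $j\omega(\epsilon)\to0$. Then $\omega(\kappa)\le j\omega(\epsilon)\to0$. Let $\Lambda$ be the law of $(X,F(X))$. Let $\Pi$ be the Markov kernel that keeps $x$ and replaces $v$ by a uniform point of its $\kappa$-cell. We first show that $\eta=\tv(\Lambda,\Pi\Lambda)\to0$.

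Let $\Lambda'$ be the law of $(X,F(X)+U)$, with $U$ independent and uniform on $[0,\kappa)^M$. Then $\tv(\Lambda,\Lambda')\le\omega(\kappa)$. Also, $\Lambda'$ has a density $q(x,v)$ with respect to $P(dx)dv$, and a shift of $v$ by $u$, with $|u|_\infty\le\kappa$, changes $q$ by at most $2\omega(\kappa)$ in $L^1$. Consequently,
$$2\tv(\Lambda',\Pi\Lambda')\le\kappa^{-M}\int_{|u|_\infty\le\kappa}\iint|q(x,v+u)-q(x,v)|\,P(dx)\,dv\,du\le2^{M+1}\omega(\kappa).$$
Since $\Pi$ contracts $\tv$, we obtain $\eta\le(2^M+2)\omega(\kappa)\to0$.

Let $\bar T(v)$ be the conditional mean of $f(X)$ given that $F(X)$ lies in the $\kappa$-cell of $v$. That cell determines $f_1(X)$ up to $\kappa$, so $\|f-\bar T(F)\|_2\le\|f-f_1\|_2+\kappa=O(\sigma)$. Consider
$$\zeta(x,v)=\mathrm{sign}\big(T(v)-\bar T(v)\big)\,\big(f(x)-\bar T(v)\big).$$
Its integral under $\Lambda$ is $\|T(F)-\bar T(F)\|_1$. Its integral under $\Pi\Lambda$ is $0$, because there $x$ and $v$ are independent given the cell. Under both laws its second moment is at most $\|f-\bar T(F)\|_2^2$. By the Cauchy--Schwarz inequality,
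$$\|T(F)-\bar T(F)\|_1\le\int|\zeta|\,d|\Lambda-\Pi\Lambda|\le2\sqrt\eta\,\|f-\bar T(F)\|_2=o(\sigma).$$
By Lemma \ref{cover}(a), also $\|A_P[T(F)-\bar T(F)]\|_1=o(\sigma)$. Finally, $A_P[\bar T(F)](X)=\bar T(F(X))$ unless $F(X)$ is within $\epsilon$ of the boundary of its $\kappa$-cell, which has probability at most $2M/j+\eta\to0$. So the third term is $o_{\mathbb P}(\sigma)$, and \eqref{goal} is proved. \hfill$\square$

\pf{Theorem \ref{converse}}

\noindent\emph{The density.} Start from $[1,2]$. At stage $j\ge0$, remove from the middle of each of the $2^j$ remaining intervals an open gap of length $3^{-j}/6$. The limit set $\mathcal C_0$ has measure $1/2$. Fix a $C^\infty$ function that is positive on $(0,1)$ and zero elsewhere. Place a rescaled copy of it with integral $1$ on each of $(0,1)$ and $(2,3)$, and a copy with integral $0.8\cdot10^{-j}$ on each gap of stage $j$. The copies of stage $j$ are supported on disjoint gaps and have $C^1$ norm $O(0.9^j)$, so the sum of all the copies is $C^1$. Its primitive $G$ is $C^2$, equals $0$ on $(-\infty,0]$ and $3$ on $[3,\infty)$, and is strictly increasing in between.

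The set $\mathcal C=G(\mathcal C_0)\subset[1,2]$ is the Cantor set obtained by repeatedly keeping the first and last tenths of each interval. Its $2^j$ intervals of stage $j$ have length $10^{-j}$ and are at least $8\cdot10^{-j}$ apart. Let $f(x)=G(4-\|x/r_0\|^d)$, with $r_0$ chosen so that $\int f=1$. This is a compactly supported $C^2$ density. The map $x\mapsto\|x/r_0\|^d$ sends $\mu$ to a multiple of Lebesgue measure on $[0,\infty)$. Hence $\mathcal S=f^{-1}(\mathcal C)$ has positive measure, shared equally among the intervals of each stage. Also, the law of $f(X)$ has a positive density on $(0,1)$.

Put $e(y)=|F(y)-f(y)\one|_\infty$, so that $\|e\|_{2,\mu}=O(\sigma)$ and $\|T(F)-f\|_2=O(\sigma)$. By passing to subsequences, it suffices to consider three cases. In the first we show that $\liminf V/\sigma^2>0$, and in the other two that $\|A_\mu f-f\|_2/\sigma\to\infty$. By \eqref{bv}, this proves the theorem.

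\medskip\noindent\emph{Case 1: $\epsilon=O(\sigma)$.} Multiplying $\sigma$ by a constant, assume that $\epsilon\le\sigma$. Divide $\R$ into intervals $I_i$ of length $\sigma$, and fix $a>0$. Call $I_i$ heavy if $P\{y:f_1(y)\in I_{i-1}\cup I_i\cup I_{i+1}\}>a^2\sigma$. At most $3/(a^2\sigma)$ intervals are heavy. If $P(B(\epsilon,X))>a^2\sigma$, then $f_1(X)$ lies in a heavy interval. In that event either $e(X)>a\sigma$, or $f(X)$ lies in a set of length at most $3(2a+1)/a^2$ determined by $\mathcal D_k$. By Chebyshev's inequality and absolute continuity, we can fix $a$ so large that
$$\liminf\mathbb P\big(1/2<f(X)<1,\ P(B(\epsilon,X))\le a^2\sigma\big)>0 .$$
By Lemma \ref{cover}(b), $A_\mu f(X)\to f(X)$ in probability. So \eqref{V} gives $\liminf l\sigma V>0$. Since $l\sigma^3=O(1)$, it follows that $\liminf V/\sigma^2>0$.

\medskip\noindent\emph{Case 2: $\epsilon\to0$ and $\epsilon/\sigma\to\infty$.} Choose $\delta=10^{-j-1}$ with $2\delta\le\epsilon<20\delta$, and let
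$$E=\{y:e(y)\ge\delta/2\}\cup\{y:0<\mathrm{dist}(f(y),\mathcal C)<21\delta\}.$$
By Chebyshev's inequality and dominated convergence, $\E\mu(E)\to0$. For each interval $[t,t+10\delta]$ of stage $j$, put
$$\mathcal S_t=\mathcal S\cap f^{-1}[t,t+0.1\delta],\qquad \mathcal S_t'=\mathcal S\cap f^{-1}[t+0.9\delta,t+\delta].$$
Both sets have measure $2^{-j-2}\mu(\mathcal S)$. Call $x$ good if $x\in\mathcal S_t\setminus E$ for some $t$ with $\mu(\mathcal S_t'\cap E)\le\mu(\mathcal S_t')/2$. The good points have measure at least $\mu(\mathcal S)/4-3\mu(E)$, and $f\ge1$ on them. So $\liminf\mathbb P(X\text{ is good})>0$.

Let $x\in\mathcal S_t$ be good, and write $B=B(\epsilon,x)$. If $y\in B\setminus E$, then $|f(y)-f(x)|<21\delta$, and therefore $f(y)\in\mathcal C\cap[t,t+10\delta]$. Conversely, $\mathcal S_t'\setminus E\subset B$ because $\epsilon\ge2\delta$. In particular, $0<\mu(B)<\infty$ a.s. The function $f-t-\delta/4$ is at least $-\delta/4$ on $\mathcal S_t$, at least $\delta/2$ on $\mathcal S'_t$, and positive on the rest of $B\setminus E$. Its integral over $B\setminus E$ is thus nonnegative. On $B\cap E$ its absolute value is at most $e+21\delta$. Hence
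$$A_\mu f(x)-f(x)\ge\frac\delta4-\frac\delta{10}-A_\mu\big[(e+21\delta)\ind_E\big](x).$$
By Lemma \ref{cover}(a), the $\|\cdot\|_1$ norm of the last term is at most
$$3\cdot2^M\Big(\|e\|_{2,\mu}\sqrt{\E\mu(E)}+21\delta\,\E\mu(E)\Big)=o(\delta).$$
So $\liminf\|A_\mu f-f\|_2/\delta>0$, while $\delta/\sigma\to\infty$.

\medskip\noindent\emph{Case 3: $\epsilon\ge4a$ for a fixed $a\in(0,1)$.} If $f(x)=3$ and $e(x)<a$, then $B=B(\epsilon,x)$ contains $\{3-2a<f<3-a,\ e<a\}$. Therefore there is $c>0$ such that, with probability tending to one, $\int_B(3-f)d\mu\ge c$ for all such $x$. This gives $A_\mu f(x)\le3P(B)/(P(B)+c)\le3/(1+c)$. Since $\mathbb P(f(X)=3)>0$, we get $\liminf\|A_\mu f-f\|_2>0$. \hfill$\square$

\pf{Theorem \ref{pit}}

We have
$$\omega(\epsilon)\le2\tv\big((X,Z_n),(X,Z)\big)+\sup_{|u|_\infty\le\epsilon/\sigma}\tv\big((X,Z),(X,Z+u)\big),$$
which tends to $0$ by A4 and the continuity of translations in $L^1$. So Theorem \ref{main} applies, and we may replace $\fa$ by $T(F)$. Define $D_n$ from $Z_n$ as $D$ is defined from $Z$. Put $U_n=(f_1(X),D_n)$ and $U=(f(X),D)$. The vector $U_n$ is a one-to-one function of $F(X)$. The fourth moments of $Z_n^1$ and $Z^1$ are bounded, by A1 and Fatou's lemma.

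For a bounded continuous $g$, the variable $f_1(X)-\sigma g(U_n)$ is a function of $F(X)$. Hence
$$\sigma^{-2}\|T(F)-f\|_2^2\le\E\big(Z_n^1-g(U_n)\big)^2\to\E\big(Z^1-g(U)\big)^2 .$$
The infimum of the limit over $g$ is $R^*$, which proves the upper bound.

Now suppose that $f(X)$ has a density. Then $(f(X),Z)$ has a density $p(t,z)$, and $(f(X)+\sigma Z^1,Z)$ has density $p(t-\sigma z^1,z)$. The latter tends to $p$ in $L^1$, as one sees by approximating $p$ with continuous functions of compact support. Together with A4, this shows that $(Z_n^1,U_n)\to(Z^1,U)$ in total variation. Couple these pairs so that they agree outside an event $E_n$ with $\mathbb P(E_n)\to0$.

Let $g_n(u)=\E(Z_n^1|U_n=u)$, $g(u)=\E(Z^1|U=u)$ and $\chi_n=\mathrm{sign}(g_n-g)$. Then
$$\big(T(F(X))-f(X)\big)/\sigma=Z_n^1-g_n(U_n)=:Z_n^* .$$
The variable $\chi_n(U_n)Z_n^*-\chi_n(U)Z^*$ has mean zero and bounded second moment. Outside $E_n$ it equals $-|Z_n^*-Z^*|$. Therefore $\E|Z_n^*-Z^*|\ind_{E_n^c}=O(\mathbb P(E_n)^{1/2})$. So $Z_n^*\to Z^*$ in probability under the coupling, and also in $L^2$ because the fourth moments are bounded. \hfill$\square$

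\pf{Lemma \ref{kernlem}}

Let $a_m$ be the radius of the support of $K_m$, $a_0=0$, $a=a_M$ and $\mathbf K=(K_1,\dots,K_M)$. Below, $c$ denotes constants that do not depend on $k$ or $x$.

(a) The bias bound follows from Taylor's formula with integral remainder, the symmetry of $K$ and Minkowski's inequality. It also holds in the supremum norm. Put $\bar f_m=\E f_m$, so that $\bar f_m\le H$ and $\int\bar f_m=1$. Expanding the moments of a sum of independent variables gives $\Var f_m(x)\le cs^2\bar f_m(x)$ and
$$\E|f_m(x)-\bar f_m(x)|^4\le cs^6\bar f_m(x)+cs^4\bar f_m(x)^2 .$$
Integrate in $x$.

(b) Outside $\bigcup_{i\le k}\mathcal B(X_i,ah)$ we have $F=0$. Let $S$ be the supremum of $|F-f\one|_\infty$ on this union. There, $0\le f_1\le H+S$ and $|f_m-f_1|\le2S$. So the number of occupied cells is at most
\begin{equation}\label{count}
1+\big((H+S)/\epsilon+1\big)\big(4S/\epsilon+3\big)^{M-1}.
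\end{equation}
The supremum and the Lipschitz constant of $F-f\one$ are at most $ch^{-d-1}\le ck$. Up to an error $O(1/k)$, $S$ is thus a maximum over the $O(k^{2d+1})$ points $X_i+u$, with $u$ in a $k^{-2}$-net of $\mathcal B(0,ah)$.

Given $X_i$, the variable $f_m(X_i+u)$ is a sum of independent terms bounded by $cs^2$. Its variance is at most $cs^2$, and its mean is $f(X_i+u)+O(h^2+s^2)$. By Bernstein's inequality and a union bound, for each $q$ there is $c_q$ such that
$$\mathbb P\big(S>c_q(h^2+s\sqrt{\log k})\big)\le k^{-q}$$
for large $k$. Since $S\le ck$, it remains to take expectations in \eqref{count}, with $q$ large.

(c) We use the theorem of \cite{wits}: for independent pairs $(Y_i,Y_i')$, the maximal correlation between $(Y_1,\dots,Y_k)$ and $(Y_1',\dots,Y_k')$ is the largest of the maximal correlations between $Y_i$ and $Y_i'$.

If $\|y-y'\|>2ah$, the balls $\mathcal B(y,ah)$ and $\mathcal B(y',ah)$ are disjoint, with probabilities $\pi,\pi'\le ch^d$. Let $Y_i$ equal $X_i$ if $X_i$ is in the first ball, and a fixed symbol otherwise. Define $Y_i'$ in the same way from the second ball. After subtracting constants, functions $g$ of $Y_1$ and $g'$ of $Y_1'$ vanish outside their respective balls. Then $\mathrm{Cov}(g,g')=-\E g\,\E g'$. Also $(\E g)^2\le\pi\E g^2$, that is, $(\E g)^2\le\frac\pi{1-\pi}\Var\,g$, and likewise for $g'$. So the maximal correlation of one pair is at most $ch^d$. By the theorem, the same bound holds for $F(y)$ and $F(y')$. With $v(y)=\E\xi(y,F(y))^2$, we obtain for all $y,y'$
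$$\big|\mathrm{Cov}\big(\xi(y,F(y)),\xi(y',F(y'))\big)\big|\le\big(\ind_{\{\|y-y'\|\le2ah\}}+ch^d\big)\frac{v(y)+v(y')}2 .$$
Integrate with respect to $P\otimes P$.

(d) Fix $x$ with $f(x)>0$, and let $Z_n(x)=(F(x)-f(x)\one)/\sigma$. By Taylor's formula and Lindeberg's theorem, $Z_n(x)$ converges in distribution to $\mathcal N(\Delta f(x)\mathbf b,f(x)\Gamma)$. By dominated convergence in $x$, it suffices to strengthen this to total variation. We use Prohorov's theorem \citep[Section 2]{bcg}: for iid vectors with a finite, invertible covariance matrix, the central limit theorem holds in total variation if some partial sum has a nonzero absolutely continuous component.

Let $U_1,U_2,\dots$ be iid and uniform on $\mathcal B(0,a)$. On the shell $a_{m-1}<\|u\|<a_m$, the function $K_m$ is Lipschitz and not constant. So the part $O_m$ of the shell where $\nabla K_m\ne0$ has positive measure. By the coarea formula, $K_m(U_m)$ has a density given $U_m\in O_m$. Condition on $U_m\in O_m$ for all $m\le M$. The $j$-th coordinate of $\sum_{m\le M}\mathbf K(U_m)$ is then $K_j(U_j)$ plus a function of $U_1,\dots,U_{j-1}$. So this sum has a conditional density in $\R^M$. Hence $\Sigma=\mathrm{Cov}\,\mathbf K(U_1)$ is invertible, and Prohorov's theorem applies to the vectors $\mathbf K(U_i)$.

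We now use a splitting argument of the kind found in \cite{bc}. For large $k$, $f\ge f(x)/2$ on $\mathcal B(x,ah)$. So $P$ is a mixture that gives weight $\beta h^d$ to the uniform law on this ball, where $\beta=f(x)\mu(\mathcal B(0,a))/2$. Thus, in distribution,
$$Z_n(x)=Y+\sigma\sum_{i=1}^{\nu}\mathbf K(U_i),$$
where $\nu$ is binomial $(k,\beta h^d)$ and the $U_i$ are independent of $(\nu,Y)$. Since $\sigma^2\nu\to\beta$ in probability, conditioning on $(\nu,Y)$ shows that $\tv(Z_n(x),Y'+Y'')\to0$. Here $Y'=Y+\sigma\nu\,\E\mathbf K(U_1)$, and $Y''\sim\mathcal N(0,\beta\Sigma)$ is independent of $Y'$. The densities of $Y'+Y''$ have a common Lipschitz constant, and their laws converge weakly to the normal limit above. They therefore converge pointwise, and in $L^1$ by Scheff\'e's lemma. \hfill$\square$

\pf{Theorem \ref{kernth}}

By Lemma \ref{kernlem}, A1 and A4 hold, $\tau=O(1/(k\sigma^2))$, and
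$$N_\epsilon=O\big(\sigma^{-1}(\sigma/\epsilon)^M(\log k)^{(M-1)/2}\big).$$
So \eqref{window} gives $\tau N_\epsilon\to0$ and $N_\epsilon=o(l\sigma^2)$, and Theorems \ref{main} and \ref{pit} apply. The fourth moments of $Z_n$ are bounded, so $\sigma^{-2}\|f_m-f\|_2^2\to\E(Z^m)^2>0$. This proves (i).

For $w\cdot\one=1$ and $t\in\R$, put $Y_{w,t}=w\cdot Z+tf(X)$. The difference $Y_{w,t}-Z^1$ is a function of $(f(X),D)$, so
$$\E Y_{w,t}^2=R^*+\E\big[\E(Y_{w,t}|f(X),D)^2\big]\ge R^* .$$
We claim that equality implies
\begin{equation}\label{degenerate}
t=0,\qquad w\cdot\mathbf b=0,\qquad \Gamma w\ \text{is a multiple of }\one .
\end{equation}
Indeed, equality gives $\E(Y_{w,t}|f(X))=0$, that is,
\begin{equation}\label{level}
(w\cdot\mathbf b)\,\E(\Delta f(X)|f(X))+tf(X)=0 .
\end{equation}
Both $f$ and $\Delta f$ belong to $L^1\cap L^2$, so the Fourier transform shows that $\int\Delta f=0$ and $\int f\Delta f<0$. On $\{f=0\}$ the gradient vanishes, and hence $\Delta f=0$ almost everywhere on that set. Thus $\E[\Delta f(X)/f(X)]=0$. Dividing \eqref{level} by $f(X)$ and taking expectations gives $t=0$. Taking expectations in \eqref{level} itself then gives $w\cdot\mathbf b=0$. Finally, if $v\cdot\one=0$, then $v\cdot Z$ is a function of $D$, and so
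$$0=\E[Y_{w,0}\,(v\cdot Z)]=\E f(X)\;v^\top\Gamma w .$$
This proves \eqref{degenerate}. Taking for $w$ a coordinate vector and using $b_m>0$, we get $R^*<\E(Z^m)^2$ for every $m$. This proves (ii).

For (iii), let $\Theta_n$ be the random Gram matrix, in $L^2(P)$, of the functions $(f_1-f)/\sigma,\dots,(f_M-f)/\sigma,f$. Its mean tends to the matrix $\Theta$ of second moments of $(Z,f(X))$, which is positive definite because $\Gamma$ is. Its entries have variance $O(h^d)$, by Lemma \ref{kernlem}(a),(c). So $\Theta_n\to\Theta$ in probability. Setting $t=(w\cdot\one-1)/\sigma$, we have
$$\sigma^{-2}\inf_w\int(w\cdot F-f)^2dP=\inf\big\{(w,t)^\top\Theta_n(w,t):\ w\cdot\one-\sigma t=1\big\}.$$
The right-hand side tends in probability to $R_{\rm lin}=\min\{\E Y_{w,t}^2:w\cdot\one=1,\ t\in\R\}$, which is positive. By Fatou's lemma, $\liminf\mathcal L/\sigma^2\ge R_{\rm lin}\ge R^*$. If $R_{\rm lin}=R^*$, the minimizer satisfies \eqref{degenerate}, which forces $\mathbf b^\top\Gamma^{-1}\one=0$.

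This equation clearly fails for $M=1$. Suppose that it holds for the Epanechnikov kernel. Let $\lambda=1/(\one^\top\Gamma^{-1}\one)$ and $w=\lambda\Gamma^{-1}\one$, so that $w\cdot\one=1$ and $w\cdot\mathbf b=0$. On the support of $w\cdot\mathbf K$ we have $K_M(u)=K_M(0)(1-\|u\|^2/c_M^2)$. Hence
$$\lambda=(\Gamma w)_M=\int K_M\,(w\cdot\mathbf K)=K_M(0).$$
On the other hand, $\lambda=\min\{v^\top\Gamma v:v\cdot\one=1\}\le\int K_M^2<K_M(0)$. This contradiction completes the proof of (iii).

If $d\le2$ and $l=O(k)$, then $l\sigma^3=O(k^{(d-2)/(d+4)})=O(1)$. The density of Theorem \ref{converse} belongs to $\mathcal F$, so the last assertion follows from that theorem and Lemma \ref{kernlem}(a). \hfill$\square$

\pf{Corollary \ref{fast}}

Let $\phi(v)=(c_2^2v_1-c_1^2v_2)/(c_2^2-c_1^2)$. The kernel of $\phi(F)$ has integral one and vanishing moments of orders one to three. By Taylor's formula and Lemma \ref{kernlem}(a), $\|\phi(F)-f\|_{2,\mu}^2=O(h^8+s^2)$. For $d\ge3$ we have $\alpha\le1/8$ and $\alpha<1/(d+4)$. Hence $\epsilon\le h^2$ and $s\sqrt{\log k}=o(h^2)$, so that $N_\epsilon=O(h^2/\epsilon^2)$ by Lemma \ref{kernlem}(b). Proposition \ref{finite} now gives the bound $O(h^8+s^2+h/\sqrt k)$. By the choice of $\alpha$, each of these terms is at most $s^2=k^{-(1-\alpha d)}=k^{-\gamma}$. \hfill$\square$

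\end{document}
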